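# Almost Global Stability Survives All Cascades That Are $C^1$ in the Outer State If and Only If It Is Robustly Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which smooth systems with an asymptotically stable equilibrium can serve as the outer subsystem of every cascade, in the sense that almost every bounded trajectory converges whenever the inner subsystem is almost globally asymptotically stable. The interconnections considered are $C^1$ in the outer state and continuous in the inner state. Nothing is assumed about the recurrent dynamics. The property holds if and only if the volume of states lingering in any compact set away from the equilibrium decays exponentially, uniformly over $C^1$-small time-varying disturbances. On a compact manifold, it is also equivalent to almost global input to state stability for every such interconnection. The proof uses a Calderón–Zygmund estimate to turn subexponential decay into a trap of positive volume. We also give an entropy test for the condition. The test is exact when dominated splittings separate positive from negative Lyapunov exponents on chain transitive sets. In that case, the only obstruction is an ergodic measure away from the equilibrium that satisfies Pesin's entropy formula.

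## I. Introduction

This paper concerns cascades

$$\dot x=f(x,y),\qquad \dot y=g(y),\tag{1}$$

whose states lie in connected, complete Riemannian manifolds $X$ and $Y$ without boundary, with $n=\dim X\ge1$. The inner vector field $g$ is $C^1$ and has an equilibrium $0_Y$. Throughout, the unforced outer subsystem

$$\dot x=f_0(x):=f(x,0_Y)\tag{2}$$

is smooth and has an asymptotically stable equilibrium $0_X$. We call $f$ *admissible* if $f$ and $\partial_xf$ are jointly continuous.

A cascade of globally asymptotically stable systems with bounded trajectories is globally asymptotically stable, whatever the interconnection [2], [3]. On the manifolds of geometric control, only almost global stability is available, and this principle fails. We ask for which outer subsystems it remains true.

### A. Prior Work on Cascades and Robustness

Angeli [5] proved a cascade theorem for outer subsystems that are almost globally input to state stable. Angeli and Praly [6] obtained the required robustness to small disturbances when a Lyapunov function decreases away from isolated equilibria and the unstable equilibria are exponentially unstable. Related work treats cascades with several invariant sets [7], density functions [8], and the Perron–Frobenius semigroup [9].

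The closest work is that of Welde, Kvalheim, and Kumar [1]. They showed that a bounded cascade of almost globally asymptotically stable systems inherits this property when $0_Y$ and all chain recurrent points of (2) are hyperbolic equilibria. They also suggested that robustness to persistent disturbances is more than a cascade should need, since its disturbance converges. For a fixed interconnection, their example confirms this. We show that once all admissible interconnections are allowed, tolerance of vanishing disturbances forces tolerance of small persistent ones, and even a uniform exponential rate.

We draw on several ideas from dynamics. Franks [11] used time-dependent perturbations to deduce hyperbolicity from a qualitative stability property. Bowen [10] constructed a $C^1$ horseshoe of positive area. Our main argument produces a similar fattening without hyperbolicity or symbolic structure. Our entropy test builds on Young's escape rate bound [12], [13], Ruelle's covering argument [16], and the volume estimates for autonomous systems with dominated splittings in [14], [15].

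### B. Motivating Example

Let $Z$ be the unit tangent bundle of a closed connected surface of curvature $-1$, with geodesic vector field $v$. Let $W$ be a Morse function on $Z$ with a single local minimum $z_*$. For $a\ge0$, consider on $X=Z\times\mathbb S^1$ the system

$$\dot z=\tfrac{1+\cos\theta}{2}\,v(z)-\tfrac{1-\cos\theta}{2}\operatorname{grad}W(z),\qquad \dot\theta=(a+1-\cos\theta)\sin\theta.\tag{3}$$

By [1, Thm. 1], the equilibrium $(z_*,\pi)$ is almost globally asymptotically stable for every $a\ge0$.

Now suppose that (3) is to be the outer subsystem of a larger cascade. Its chain recurrent set contains the chaotic set $Z\times\{0\}$, so neither [1] nor [6] applies. Every orbit in that set is exponentially unstable for all $a\geq 0$. Nevertheless, we will see that (3) tolerates all admissible cascades exactly when $a>0$.

Sec. II proves the general characterization. Sec. III gives a test in terms of the unforced dynamics, and Sec. IV applies it to (3). Secs. V and VI discuss the scope of the results and conclude.

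## II. Composability and Robust Exponential Escape

**Definition 1.** An equilibrium is *almost globally asymptotically stable* if it is asymptotically stable and its basin has full measure. The basin is then open and dense, hence also residual.

**Definition 2.** System (2) is *composable* if the following holds for every cascade (1) with $f$ admissible, $f(\cdot,0_Y)=f_0$, and $0_Y$ almost globally asymptotically stable: the initial conditions whose forward trajectories are bounded but do not converge to $(0_X,0_Y)$ have measure zero.

Local asymptotic stability of $(0_X,0_Y)$ is automatic, by the usual converse Lyapunov argument [2]. So a cascade as in Definition 2 with a composable outer subsystem and bounded trajectories is almost globally asymptotically stable.

**Definition 3.** A *disturbance* is a vector field $h(t,x)$ that is measurable in $t\ge0$ and $C^1$ in $x$. Its size is $\|h\|=\sup_t\|h(t,\cdot)\|_{C^1}$. For compact $D\subset X$ and $T\le\infty$, let $S_h(D,T)$ be the set of initial states whose trajectories under $\dot x=f_0(x)+h(t,x)$ remain in $D$ until time $T$.

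**Remark 1.** Admissibility is the textbook regularity for a system with inputs [4]. It makes $f(\cdot,y(t))$ converge to $f_0$ in $C^1$ on compact sets when $y(t)\to0_Y$, but imposes no rate. All of our sufficient conditions therefore apply to smooth cascades with arbitrarily slow inner subsystems.

We need two tools from analysis. Write $d_1$ for the $C^1$ distance between maps.

**Fact 1** ([20, Sec. 6.6]). *A Lipschitz function $u$ on $\mathbb R^n$ agrees, outside a set of arbitrarily small measure, with a $C^1$ function whose gradient is bounded by $C_n\operatorname{Lip}(u)$.*

**Lemma 1** (Inflation). *Let $X$ be compact. There are $c_0,\eta_0>0$, depending only on $X$, with the following property. Given a measure $\rho$ with continuous positive density, $0<\eta\le\eta_0$, and $r>0$, there is $m>0$ such that every compact $S$ with $\operatorname{vol}S\le m$ admits a smooth diffeomorphism $G$ satisfying*

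$$d_1(G,\mathrm{id})\le\eta,\qquad \sup_x\operatorname{dist}(G(x),x)\le r,\qquad \rho(G(S))\ge(1+c_0\eta)\rho(S).$$

The proof is in the Appendix. It is essential that $c_0$ does not depend on $\rho$, $r$, or the shape of $S$.

### A. Main Results

**Theorem 1** (Characterization of Composability). *The following are equivalent.*

*(a) System (2) is composable.*

*(b) For every compact $D\subset X\setminus\{0_X\}$ there is $\varepsilon>0$ such that $\operatorname{vol}S_h(D,\infty)=0$ whenever $\|h\|\le\varepsilon$.*

*(c) For every compact $D\subset X\setminus\{0_X\}$ there are $\varepsilon,\gamma,K>0$ such that*

$$\operatorname{vol}S_h(D,T)\le Ke^{-\gamma T}\quad\text{whenever }T\ge0\text{ and }\|h\|\le\varepsilon.$$

*If these conditions fail, then (a) fails for the inner subsystem $\dot y=-y$ on $\mathbb R$ and an admissible $f$ that is smooth where $y\ne0$ and equals $f_0$ for $x$ outside a compact set.*

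*Proof.* Clearly (c) implies (b).

Assume (b), and consider a cascade as in Definition 2. Choose an open product neighborhood $O\times O'$ of $(0_X,0_Y)$ inside its basin, and fix an inner trajectory $y(t)\to0_Y$. A bounded outer trajectory that does not converge to $0_X$ eventually remains in $D=\bar B(0_X,R)\setminus O$ for some integer $R$. After a cutoff outside $D$, the disturbance $f(\cdot,y(t))-f_0$ tends to zero in $C^1$. By (b), for each large integer $t_0$, the states at time $t_0$ that remain in $D$ form a null set. Transition maps are $C^1$ diffeomorphisms between open sets, so the corresponding initial states are null too. A countable union over $R$ and $t_0$, followed by Fubini's theorem, gives (a).

It remains to construct a bad cascade when (c) fails for some $D$. Choose $r_0>0$ so that the closed $3r_0$-neighborhood $D'$ of $D$ misses $0_X$. All trajectories that we use will stay in $D'$. We may therefore assume that $X$ is compact, by doubling a compact manifold with boundary whose interior contains $D'$ and cutting off vector fields outside $D'$. These cutoffs change sizes by bounded factors.

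Let $\varphi^t$ be the flow of $f_0$ and $\varphi=\varphi^1$. Define

$$Q=\{x:\max_{0\le t\le1}\operatorname{dist}(\varphi^tx,D)\le r_0\},\qquad U=\{x:\max_{0\le t\le1}\operatorname{dist}(\varphi^tx,D)<2r_0\},$$

and fix a compact neighborhood $Q'\subset U$ of $Q$. Below, $\varepsilon$ is always small, and $C$ denotes constants independent of $\varepsilon$.

An *$\varepsilon$-sequence* consists of $C^1$ diffeomorphisms $\varphi_1,\varphi_2,\dots$ with $d_1(\varphi_k,\varphi)\le\varepsilon$. Its orbits satisfy $x_k=\varphi_k(x_{k-1})$. We can write $\varphi_k=\varphi\circ\exp(V_k)$, where $\exp(V)(x)=\exp_xV(x)$ and $\|V_k\|_{C^1}$ is comparable to $d_1(\varphi_k,\varphi)$. Conversely, $\exp(V)$ is a diffeomorphism for every $C^1$-small vector field $V$.

Taking suprema over all $\varepsilon$-sequences, put

$$M_\varepsilon(T)=\sup\operatorname{vol}\{x_0:x_0,\dots,x_T\in Q\},$$

$$R_\varepsilon(T)=\sup\operatorname{vol}\{x_0:x_0,\dots,x_T\in Q,\ \operatorname{dist}(x_0,x_T)\le\varepsilon\}.$$

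By Grönwall's inequality, the unit-time transition maps of a sufficiently small disturbance form an $\varepsilon$-sequence, and points of $S_h(D,T+1)$ satisfy $x_0,\dots,x_T\in Q$. Hence there is no $\varepsilon$ for which $M_\varepsilon$ decays exponentially. The construction takes five steps.

**Step 1.** *There is no $\varepsilon$ for which $R_\varepsilon$ decays exponentially.*

*Proof.* Suppose $R_\varepsilon(T)\le Ke^{-\gamma T}$ for all $T$. Let $b$ bound $|\log|\det D\varphi_k||$ over all $\varepsilon$-sequences, and put $\beta=2(b+\gamma)/\gamma$. Partition $Q$ into $J$ cells of diameter at most $\varepsilon$.

Given an orbit $x_0,\dots,x_T$ in $Q$, set $t_0=0$. Let $t_{l+1}-1$ be the last time the orbit visits the cell of $x_{t_l}$, and stop when $t_{l+1}=T+1$. These cells are distinct, so there are at most $J$ segments.

Take the last $l$ with $t_{l+1}\ge\beta t_l$, noting that $l=0$ qualifies. Then $t=t_l$ and $s=t_{l+1}-1$ satisfy

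$$\operatorname{dist}(x_t,x_s)\le\varepsilon,\qquad t\le(s+1)/\beta,\qquad s+1\ge\beta^{-J}(T+1).$$

For a fixed pair $(t,s)$ of this kind, the corresponding initial states have volume at most

$$e^{bt}R_\varepsilon(s-t)\le Ke^{\gamma}e^{-\gamma(s+1)/2}\le Ke^\gamma e^{-\gamma\beta^{-J}(T+1)/2}.$$

There are at most $(T+1)^2$ pairs. Thus $M_\varepsilon$ decays exponentially, a contradiction. ▼

**Step 2.** *There is $p\in Q$ with the following property. For all $\varepsilon,\delta>0$, there are arbitrarily large $N$, an $\varepsilon$-sequence, and a compact set $A$ with $\operatorname{vol}A\ge e^{-\delta N}$, whose orbits satisfy $x_0,\dots,x_N\in Q$ and $x_0,x_N\in\bar B(p,\varepsilon)$.*

*Proof.* Step 1 gives $\limsup_NN^{-1}\log R_\varepsilon(N)=0$. Cover $Q$ by finitely many closed $\varepsilon$-balls centered in $Q$. For one of them, with center $p_\varepsilon$, the upper limit is still zero when $x_0$ is restricted to that ball. These orbits end in $\bar B(p_\varepsilon,2\varepsilon)$. Any accumulation point $p$ of $p_\varepsilon$ as $\varepsilon\to0$ works. ▼

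Write $B_\varepsilon=\bar B(p,2\varepsilon)\subset Q'$. We say that a set $S'$ *feeds* $S$ along a finite sequence of maps if all orbits from $S'$ stay in $Q'$ and end in $S$.

**Step 3.** *For every $\varepsilon$ there are $N\ge 1$ and $m>0$ such that every compact $S\subset B_\varepsilon$ with $\operatorname{vol}S\le m$ is fed, along some $C\varepsilon$-sequence of length $N$, by a compact $S'\subset B_\varepsilon$ with $\operatorname{vol}S'\ge2\operatorname{vol}S$.*

*Proof.* Apply Step 2 with $\delta=\frac12\log(1+c_0\varepsilon)$, taking $N$ so large that

$$(1+c_0\varepsilon)^N\operatorname{vol}A\ge2.\tag{4}$$

Put $\Phi_k=\varphi_k\circ\dots\circ\varphi_1$ and $\rho_k=(\Phi_k)_*\mathrm{vol}$, with $\rho_0=\mathrm{vol}$. These measures have continuous positive densities and do not depend on $S$.

We first align $\Phi_N(A)$ with $S$. In a fixed chart about $p$, let $\tau_w$ be a smooth diffeomorphism that equals translation by $w$ on a fixed neighborhood of $p$, with $d_1(\tau_w,\mathrm{id})\le C|w|$. By Fubini's theorem,

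$$\int_{|w|\le C\varepsilon}\rho_N\big(\Phi_N(A)\cap\tau_w^{-1}S\big)\,dw=\operatorname{vol}(A)\,|S|,$$

where $|S|$ is Lebesgue measure in the chart. Since $\varepsilon$ is small, for some $w$ the set $S_N=\Phi_N(A)\cap\tau_w^{-1}S$ satisfies

$$\rho_N(S_N)\ge\operatorname{vol}(A)\operatorname{vol}(S).\tag{5}$$

We now work backward. For $k=N,\dots,1$, apply Lemma 1 to $S_k$ and $\rho_k$, with $\eta=\varepsilon$ and a displacement bound $r$ chosen below. Call the resulting map $G_k$, and set $S_{k-1}=\varphi_k^{-1}(G_k(S_k))$. Then

$$\rho_{k-1}(S_{k-1})=\rho_k(G_k(S_k))\ge(1+c_0\varepsilon)\rho_k(S_k).\tag{6}$$

All maps involved are uniformly bi-Lipschitz, so $\operatorname{vol}S_k\le C^{N+1}m$. Each use of Lemma 1 is therefore valid if $m$ is small enough in terms of $\varepsilon,r,\rho_1,\dots,\rho_N$. Equations (4)–(6) give $\operatorname{vol}S_0\ge2\operatorname{vol}S$.

The maps $G_k^{-1}\circ\varphi_k$ carry $S_{k-1}$ onto $S_k$. An orbit $(x_k)$ of these maps from $S_0$ ends in $\Phi_N(A)$, so it shares its endpoint with an orbit $(z_k)$ of the original sequence from $A$. Moreover,

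$$\operatorname{dist}(x_{k-1},z_{k-1})\le C\big(\operatorname{dist}(x_k,z_k)+r\big).$$

We can thus choose $r$, independently of $S$, so that every $x_k$ lies in $Q'$ and $x_0\in B_\varepsilon$. Composing the last map with $\tau_w$ shows that $S'=S_0$ feeds $S$. ▼

**Step 4.** *There are smooth diffeomorphisms $\varphi_k\to\varphi$ in $C^1$, all as close to $\varphi$ as desired, whose orbits remain in $U$ forever from a set of positive volume.*

*Proof.* Choose $\varepsilon_j\downarrow0$ with $\varepsilon_1$ small. Let $N_j,m_j$ be given by Step 3, decreasing $m_j$ so that $m_j\le\operatorname{vol}B_{\varepsilon_j}$. Choose integers $l_j\ge1$ with $2^{l_j}m_{j+1}\ge m_j$. Divide time into consecutive stages, the $j$th of length $l_jN_j$.

Any compact subset of $B_{\varepsilon_j}$ of volume at least $m_{j+1}$ can be fed, over stage $j$, by a compact subset of $B_{\varepsilon_j}$ of volume at least $m_j$. To see this, apply Step 3 exactly $l_j$ times, first passing to a compact subset of volume $m_j$ whenever the current set is larger.

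For each $J$, start from $B_{\varepsilon_{J+1}}$ and work backward through stages $J,\dots,1$. This is possible because the balls are nested. We obtain maps $\varphi\circ\exp(V_k^J)$, with $\|V_k^J\|_{C^1}\le C\varepsilon_j$ during stage $j$, and a set $A_J$ of volume at least $m_1$ whose orbits stay in $Q'$ through stage $J$.

By Arzelà–Ascoli and a diagonal argument, pass to a subsequence along which every $V_k^J$ converges uniformly. The limit $V_k$ has supremum norm and Lipschitz constant at most $C\varepsilon_j$, and the limit maps are bi-Lipschitz. Let $A_\infty$ consist of the points lying in infinitely many $A_J$ of this subsequence. Then $\operatorname{vol}A_\infty\ge m_1$. Since $Q'$ is closed, the limit orbits from $A_\infty$ stay in $Q'$ forever.

We next restore differentiability. Fact 1 and a partition of unity give $C^1$ fields $\tilde V_k$, of $C^1$ norm at most $C\varepsilon_j$, that equal $V_k$ outside sets $Z_k$ of arbitrarily small volume. Since the limit maps are bi-Lipschitz, we may arrange that the initial states with $x_{k-1}\in Z_k$ have volume at most $2^{-k-1}m_1$. Replacing every $V_k$ by $\tilde V_k$ then leaves the orbits unchanged on a subset of $A_\infty$ of volume at least $m_1/2$.

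Finally, let $\Phi_k$ be the composition of the first $k$ of these $C^1$ maps. Smooth diffeomorphisms are dense among $C^1$ diffeomorphisms, and composition and inversion are continuous. Put $\hat\Phi_0=\Phi_0=\mathrm{id}$, and choose smooth $\hat\Phi_k$ so close to $\Phi_k$ that

$$d_1(\hat\Phi_k\circ\hat\Phi_{k-1}^{-1},\ \Phi_k\circ\Phi_{k-1}^{-1})\le\varepsilon_1/k$$

and $\hat\Phi_k(x)\in U$ whenever $\Phi_k(x)\in Q'$. The maps $\varphi_k=\hat\Phi_k\circ\hat\Phi_{k-1}^{-1}$ have the required properties. ▼

**Step 5.** *The sequence in Step 4 is realized by an admissible cascade.*

*Proof.* Write $\varphi_k=\varphi\circ\exp(V_k)$, now with $V_k$ smooth. Let $\omega:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. At time $t=k-1+s$, use the isotopy $\varphi^s\circ\exp(\omega(s)V_k)$.

Its generating field is $f_0+h(t,\cdot)$, where $h$ is smooth, vanishes near integer times, and satisfies $\|h(t,\cdot)\|_{C^1}\le C\|V_k\|_{C^1}\to0$. If $\varepsilon_1$ is small, a trajectory lying in $U$ at all integer times remains in $D'$. Cut off $h$ outside $D'$ and return to the original manifold.

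Take $\dot y=-y$, and define

$$f(x,y)=\begin{cases}f_0(x)+h(-\log y,x),&0<y\le1,\\ f_0(x),&\text{otherwise.}\end{cases}$$

This $f$ is admissible and smooth where $y\ne0$. For every $y_0\in(0,1]$, a set of outer states of positive volume remains in $D'$ forever. By Fubini's theorem, (a) fails. ■

**Remark 2.** If $X$ is compact, or some proper function is nonincreasing along (2), all trajectories of the cascade just constructed are bounded, because $f-f_0$ has compact support in $x$. In these cases, (c) is necessary and sufficient for every admissible cascade with bounded trajectories and an almost globally asymptotically stable inner subsystem to be almost globally asymptotically stable.

Following [5], a system $\dot x=f(x,u)$ with $f(\cdot,0)=f_0$ is *almost globally input to state stable* if there is a class $\mathcal K$ function $\Gamma$ such that, for every bounded measurable input and almost every initial state,

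$$\limsup_{t\to\infty}\operatorname{dist}(x(t),0_X)\le\Gamma(\|u\|_\infty).$$

**Corollary 1** (Input to State Stability). *Let $X$ be compact. Then (2) is composable if and only if every admissible system $\dot x=f(x,u)$ with finite-dimensional input and $f(\cdot,0)=f_0$ is almost globally input to state stable.*

*Proof.* Suppose (2) is composable, and let $r>0$. A local Lyapunov function gives an open neighborhood $O$ of $0_X$ whose trajectories remain in $B(0_X,r)$ under all sufficiently small inputs. By (b) with $D=X\setminus O$, almost every trajectory enters $O$ under each sufficiently small input. The optimal asymptotic gain is thus nondecreasing, bounded by $\operatorname{diam}X$, and tends to zero at zero. It therefore has a class $\mathcal K$ majorant.

If (2) is not composable, apply the inputs $u(t)=y_0e^{-t}$ to the system of Step 5. For arbitrarily small $y_0>0$, a set of positive volume remains in the fixed set $D'$. ■

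**Corollary 2** (Upper Triangular System). *Consider a $C^1$ system $\dot x_i=f_i(x_i,\dots,x_s)$, $1\le i\le s$, with bounded forward trajectories. If every unforced subsystem $\dot x_i=f_i(x_i,0_{i+1},\dots,0_s)$ is smooth and composable, then $(0_1,\dots,0_s)$ is almost globally asymptotically stable.*

*Proof.* The last subsystem is almost globally asymptotically stable by (b) with $h=0$. Now use Definition 2 and downward induction, with $(x_{i+1},\dots,x_s)$ as the inner state. ■

## III. Hypotheses of the Main Results

Condition (c) involves all small disturbances. We now test it using only the unforced time-one map $\varphi$.

### A. Entropy and Domination

A compact invariant set $\Lambda$ is *chain transitive* if any two of its points are joined by pseudo-orbits of $\varphi$ in $\Lambda$ with arbitrarily small jumps.

We call $k\ge1$ a *dominated index* of $\Lambda$ if there are a continuous invariant splitting $T_\Lambda X=E\oplus F$ with $\dim F=k$ and an integer $q\ge1$ such that $|D\varphi^qe|\le\frac12|D\varphi^qw|$ for all $x\in\Lambda$ and unit vectors $e\in E_x$, $w\in F_x$. The index $n$ is always dominated.

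For a compactly supported ergodic probability measure $\nu$, let $H(\nu)$ be its entropy and $\lambda_1\ge\dots\ge\lambda_n$ its Lyapunov exponents. Put

$$\chi_k=\sum_{j\le k}\lambda_j,\qquad \chi_k^+=\sum_{j\le k}\max(\lambda_j,0).$$

A bundle $F$ as above carries the $k$ largest exponents. Ruelle's inequality [16] states that $H\le\chi_n^+$. We call $\nu$ a *Pesin measure* if equality holds. These are the measures with no positive exponent, together with the Sinai–Ruelle–Bowen measures in the sense of [17].

**Fact 2** (Young [12]; see also [13, Thm. A]). *Let $\nu$ be ergodic for a $C^2$ diffeomorphism $\varphi$ of a compact manifold, and let $U$ be a neighborhood of its support. Then*

$$\liminf_{N\to\infty}\frac1N\log\operatorname{vol}\bigcap_{j=0}^N\varphi^{-j}U\ \ge\ H(\nu)-\chi_n^+(\nu).$$

**Theorem 2** (Entropy Test).

*(i) Suppose that for every compact chain transitive set $\Lambda\not\ni0_X$ and every ergodic measure $\nu$ on $\Lambda$, some dominated index $k$ of $\Lambda$ satisfies $H(\nu)<\chi_k(\nu)$. Then (2) is composable.*

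*(ii) If there is a Pesin measure other than the point mass at $0_X$, then (2) is not composable.*

*Proof.* For (ii), the support of such a measure $\nu$ misses the basin of $0_X$, by Poincaré recurrence. Let $D$ be a compact neighborhood of $\bigcup_{0\le t\le1}\varphi^t(\operatorname{supp}\nu)$ that misses $0_X$. After the reduction to compact $X$ used above, Fact 2 shows that (c) fails, even for $h=0$.

For (i), suppose that (2) is not composable. Then (c) fails for some $D$, and we adopt the reduction and notation from the proof of Theorem 1.

**Step 1.** *There are a chain transitive set $\Lambda\subset Q$, an invariant probability measure $\mu$ on $\Lambda$, $\varepsilon_i$-sequences with $\varepsilon_i\to0$, times $N_i\to\infty$, and Borel sets $A_i$ of volume $e^{-o(N_i)}$ such that, uniformly over $A_i$, the orbit segments $x_0,\dots,x_{N_i}$ converge to $\Lambda$ in Hausdorff distance and their empirical measures converge to $\mu$.*

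*Proof.* Pairs consisting of a nonempty compact subset of $Q$ and a probability measure on $Q$ form a compact metric space. Partition it into finitely many Borel pieces of diameter at most $1/i$. By Step 1 of Theorem 1, we can then choose $N_i\ge i$ and an $\varepsilon_i$-sequence for which the returning orbits associated with one piece have volume at least $e^{-N_i/i}$.

Pass to a subsequence along which the pieces converge to a pair $(\Lambda,\mu)$. The orbit segments close up into periodic pseudo-orbits with jumps tending to zero. Hence $\Lambda$ is invariant and chain transitive, and $\mu$ is invariant. ▼

Regard $H$, $\chi_k$, and $\chi_k^+$ as functions of a point through the ergodic decomposition of $\mu$.

**Step 2.** *Every dominated index $k$ of $\Lambda$ satisfies*

$$\int\chi_k\,d\mu\le\int\min(H,\chi_k^+)\,d\mu.\tag{7}$$

*Proof.* Embed $X$ in $\mathbb R^d$, use the induced metric, and extend $F$ continuously near $\Lambda$. Fix a large integer $q$. In terms of the singular values $s_1,\dots,s_k$ of $D\varphi^q|_{F_x}$, define

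$$\psi(x)=\sum_j\log s_j,\qquad \psi^+(x)=\sum_j\max(\log s_j,0).$$

Call a set *flat* if every chord from any of its points $z$ makes an angle at most $\alpha$ with $F_z$. For large $q$ and all small $\alpha$, domination implies that $D\varphi^q$ maps the $\alpha$-cones about $F$ into the $\alpha/2$-cones over $\Lambda$.

Choose $\alpha$ small, then $r$ small, and take $i$ large. Let $\Phi$ be a composition of $q$ consecutive maps of the $i$th sequence. Let $Z$ be flat, of diameter at most $r$, and within distance $r$ of $\Lambda$, and let $z\in Z$. Linearization and uniform continuity give the following properties.

1. The set $\Phi(Z)$ is flat.
2. The set $\Phi(Z)$ lies within distance $r$ of a translate of the ellipsoid $D\varphi^q(F_z\cap B(0,r))$.
3. The map $D\Phi_z$ preserves the $\alpha$-cone, and its Jacobian on any $k$-plane in that cone is at least $e^{\psi(z)-1}$.
4. The $k$-dimensional volume of $Z$ is at most $1$, since $Z$ lies in a small Lipschitz graph.

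Partition $X$ using a grid of cubes of diameter $r$, translated so that $\mu$ gives no mass to the faces. By property 2, $\Phi(Z)$ meets at most $C_de^{\psi^+(z)}$ cells, where $C_d\ge1$ depends only on $d$.

Fix an integer $L\ge1$. Let $[z_1,\dots,z_L]$ be the set of $x$ for which $\varphi^{ql}x$ lies in the cell of $z_l$ for $1\le l\le L$. Define

$$\kappa(z_0,\dots,z_L)=\log2+\min\Big\{-\log\mu[z_1,\dots,z_L],\ \sum_{l=0}^{L-1}\big(\psi^+(z_l)+\log C_d\big)\Big\},$$

$$\bar\kappa=\int\kappa(x,\varphi^qx,\dots,\varphi^{qL}x)\,d\mu.$$

The function $\kappa$ is bounded and is continuous away from the faces. Thus the time average of $\kappa(x_t,x_{t+q},\dots,x_{t+qL})$ tends to $\bar\kappa$, uniformly over $A_i$. Each orbit therefore has an offset $t_0<qL$ for which the sum over $t\equiv t_0\pmod{qL}$ is at most $N_i\bar\kappa/(qL)+o(N_i)$.

After shrinking $A_i$ by a bounded factor, both $t_0$ and the cell containing $x_{t_0}$ are the same for all orbits. Foliate a neighborhood of this cell by flat $k$-disks, using parallel planes in a chart. By Fubini's theorem, the points $x_{t_0}$ in one of these disks form a set $\Delta$ of $k$-volume at least $e^{-o(N_i)}$.

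The *itinerary* of a point of $\Delta$ records its cells at times $t_0+q,t_0+2q,\dots$, over all complete blocks of $L$ samples up to time $N_i$. By property 1 and induction, points sharing an initial itinerary have a flat image of diameter at most $r$.

On $\Lambda$, the function $\psi$ is the $q$-step Birkhoff sum of $\log|\det D\varphi|_F|$. Its sum over the sampled times is therefore $N_i\int\chi_k\,d\mu+o(N_i)$. By properties 3 and 4, the points with any one itinerary have $k$-volume at most

$$\exp\Big(-N_i\int\chi_k\,d\mu+N_i/q+o(N_i)\Big).\tag{8}$$

We now count itineraries. An initial itinerary leading to a point $z_l$ has $b_l\le C_de^{\psi^+(z_l)}$ one-step continuations. Give each block the weight

$$\tfrac12\mu[z_1,\dots,z_L]+\tfrac12\prod_{l=0}^{L-1}b_l^{-1}\ \ge\ e^{-\kappa(z_0,\dots,z_L)}.$$

The weight depends only on the itinerary. Given the earlier blocks, the weights of the possible next blocks sum to at most one. Hence the products of the weights sum to at most one over all itineraries. By the choice of $t_0$, there are at most $\exp(N_i\bar\kappa/(qL)+o(N_i))$ itineraries. Comparing this count and (8) with the volume of $\Delta$ gives

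$$\int\chi_k\,d\mu\le\frac1q+\frac{\bar\kappa}{qL}.$$

By the Shannon–McMillan–Breiman theorem, $-L^{-1}\log\mu[\varphi^qx,\dots,\varphi^{qL}x]$ converges almost everywhere to a limit at most $qH(x)$. Since $\chi_k^+$ is invariant, letting $L\to\infty$ and using dominated convergence gives

$$\int\chi_k\,d\mu\le\int\min(H,\chi_k^+)\,d\mu+\frac{1+\log C_d}{q}+\int\Big|\frac{\psi^+}{q}-\chi_k^+\Big|\,d\mu.$$

The last integral tends to zero as $q\to\infty$, by Oseledets' theorem. This proves (7). ▼

**Step 3.** *Inequality (7) contradicts the hypothesis of (i).*

*Proof.* Let $k$ be the smallest dominated index of $\Lambda$ for which $H<\chi_k$ on a set of positive $\mu$-measure. On that set, $\min(H,\chi_k^+)<\chi_k$.

At almost every other point, some dominated index $k'>k$ satisfies $\chi_{k'}>H\ge\chi_k$. Hence $\lambda_{k+1}>0$, so $\chi_k^+=\chi_k$ and $\min(H,\chi_k^+)\le\chi_k$. Integrating contradicts (7). ■

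### B. Systems for Which the Test Is Exact

**Corollary 3** (Exact Entropy Criterion). *Suppose that for every compact chain transitive set $\Lambda\not\ni0_X$ and every ergodic $\nu$ on $\Lambda$, either $\chi_n^+(\nu)=0$, or $\chi_k(\nu)=\chi_n^+(\nu)$ for some dominated index $k$ of $\Lambda$. Then (2) is composable if and only if the point mass at $0_X$ is its only Pesin measure.*

*Proof.* Necessity is Theorem 2(ii). If there is no other Pesin measure, Ruelle's inequality gives $0\le H(\nu)<\chi_n^+(\nu)$ for each such $\nu$. Thus $H(\nu)<\chi_k(\nu)$ for some dominated index, and Theorem 2(i) applies. ■

**Remark 3.** The hypothesis holds when $\Lambda$ is an equilibrium or lies in a periodic orbit, hyperbolic or not, and when it lies in a hyperbolic set. It also holds for partially hyperbolic sets whose center bundle is one-dimensional, or is two-dimensional and contains a nonvanishing flow direction.

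In particular, if the chain recurrent set consists of isolated equilibria, composability means exactly that each one other than $0_X$ has an eigenvalue with positive real part. This is the instability condition used in [6] and [1, Remark 2].

## IV. Application of the Results

We return to (3). A chain transitive set projects to a chain transitive set of the $\theta$-dynamics, so it lies in $\{\theta=0\}$ or $\{\theta=\pi\}$.

In the second case, it is a critical point of $W$. Each critical point other than $z_*$ has zero entropy and a positive eigenvalue, so it carries no Pesin measure.

Along $Z\times\{0\}$, the linearization is the direct sum of that of the geodesic flow, with rates $1,0,-1$, and a normal direction with rate $a$. Taking $E$ to be the stable bundle shows that $3$ is a dominated index, and every ergodic measure there has

$$\chi_3=\chi_4^+=1+a.$$

Corollary 3 therefore applies. The entropy is at most $1$, with equality for Liouville measure. Hence (3) is composable if and only if $a>0$.

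For $a>0$, every admissible cascade with an almost globally asymptotically stable inner subsystem is almost globally asymptotically stable, however slowly that subsystem converges. For $a=0$, some admissible cascade traps a set of positive measure. In this example a trap could also be built by hand around $Z\times\{0\}$, but the general construction needs no invariant submanifold.

## V. Discussion

Theorem 1 gives a necessary condition that can be read from the unforced system. If the volume of states remaining in some compact set away from $0_X$ does not decay exponentially, then an admissible cascade destroys almost global convergence. This conclusion requires no knowledge of what causes the slow decay. Conversely, tolerance of all admissible cascades brings robustness to small persistent modeling errors, by (b).

Two limits of the results should be kept in view. First, necessity uses the full admissible class. The constructed interconnection tends to zero in $C^1$ with respect to $x$, but its higher derivatives and its derivative in $y$ are not controlled near $y=0$. We do not claim that (c) is necessary if only jointly $C^1$ or smooth cascades are allowed.

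Second, Theorem 1 needs no domination, but the exact entropy criterion does need some additional hypothesis. For example, an attracting homoclinic figure eight traps an open set, although its only invariant measure is the point mass at a saddle, which is not a Pesin measure. An exact description of (c) by invariants of the unforced system, in full generality, is not obtained here.

## VI. Conclusion

For interconnections that are $C^1$ in the outer state and continuous in the inner state, almost global convergence of bounded trajectories survives every cascade exactly when escape from compact sets away from the equilibrium is robustly exponential. On compact manifolds, this is equivalent to almost global input to state stability under every such interconnection. These equivalences allow arbitrary recurrent dynamics. Under the domination hypothesis of Corollary 3, they reduce to the absence of Pesin measures away from the equilibrium.

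## Appendix: Inflating Sets of Small Volume

We first prove a Euclidean estimate and then deduce Lemma 1. Stretching small planar sets by bi-Lipschitz maps is studied in [19]. We need only an averaged estimate, but in every dimension. The use of a weak type inequality below follows an idea in [18], and we claim no novelty for it.

Let $T_{ij}$ be the Fourier multiplier with symbol $\xi_i\xi_j/|\xi|^2$. The Calderón–Zygmund weak type inequality [21] states that

$$|\{|T_{ij}u|>t\}|\le C_n\|u\|_{L^1}/t.\tag{9}$$

**Lemma 2.** *Let $I=(-2,2)^n$ and $I'=[-1,1]^n$. There are $c_1,m_0>0$, depending only on $n$, such that every measurable $S\subset I$ with $|S|\le m_0$ admits $V\in C_c^\infty(I;\mathbb R^n)$ satisfying*

$$|\nabla V|\le1,\qquad\int_S\operatorname{div}V\ge c_1|S\cap I'|.$$

*Proof.* Use the Frobenius norm, and let $a$ be the supremum of $\int_S\operatorname{div}V$ over these fields. Then $a\le\sqrt n\,|S|$. By the Hahn–Banach and Riesz theorems, there is a matrix-valued measure $\sigma$ on $I$, of total variation $a$, such that

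$$\int_S\operatorname{div}V=\sum_{i,j}\int\partial_jV_i\,d\sigma_{ij}\qquad\text{for all }V\in C_c^\infty(I;\mathbb R^n).$$

Taking $V$ to be a gradient gives $\Delta\mathbf 1_S=\sum\partial_i\partial_j\sigma_{ij}$ in $I$.

Extend $\sigma$ by zero. Let $u$ and $s$ be the mollifications of $\mathbf 1_S$ and $\sigma$ at a scale $\delta<1/2$, and put $w=\sum T_{ij}s_{ij}$. Then $u-w$ is harmonic in $(-3/2,3/2)^n$.

Fix a smooth radial function $\zeta$ of integral one, supported in $B(0,1/4)$. Each $T_{ij}\zeta$ is bounded, since its Fourier transform is integrable. On $I'$, the mean value property gives

$$|u-w|=\Big|\zeta*u-\sum_{i,j}(T_{ij}\zeta)*s_{ij}\Big|\le C(|S|+a).$$

This is at most $1/4$ if $m_0$ is small. By (9),

$$|\{x\in I':u(x)>3/4\}|\le|\{|w|>1/2\}|\le C'a.$$

As $\delta\to0$, we have $u\to\mathbf 1_S$ in $L^1$, so $|S\cap I'|\le C'a$. Take $c_1=1/(2C')$. ■

*Proof of Lemma 1.* Fix a cover of $X$ by $J$ compact sets, each with a compact neighborhood inside a chart. One of these sets carries at least $1/J$ of the $\rho$-mass of $S$. Work in its chart.

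Consider the $2^n$ families of disjoint translates of $\ell I$ with centers in $4\ell\mathbb Z^n+2\ell e$, where $e\in\{0,1\}^n$. Keep only the cubes meeting the chosen compact set. The central cubes of all the families together cover that set. For one family, they therefore carry at least $2^{-n}/J$ of the $\rho$-mass of $S$.

Put $t=\eta/C$, where $C$ accounts for the fixed charts. Choose $\ell$ so small that, in every chart, the cubes lie in the fixed neighborhood, have diameter at most $\min(r,1)$, and the coordinate density of $\rho$ varies on each by a factor of at most $1+t^2$. Then choose $m$ so small that Lemma 2 applies in every rescaled cube. These choices do not depend on $S$.

Sum the rescaled fields to obtain $V$ with $|\nabla V|\le1$. For small $t$, the map $G=\mathrm{id}+tV$ is a diffeomorphism that preserves each cube and is the identity elsewhere. It satisfies both required distance bounds, and

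$$\det DG\ge1+t\operatorname{div}V-C_nt^2.$$

For a cube $P$ with central cube $P'$, it follows that

$$\rho(G(S\cap P))\ge\frac{(1-C_nt^2)\rho(S\cap P)+c_1t\,\rho(S\cap P')}{1+t^2}.$$

Summing over the cubes and adding the unchanged part of $S$ gives

$$\rho(G(S))\ge\big(1+c_12^{-n-1}J^{-1}t-C_n't^2\big)\rho(S).$$

For $\eta_0$ sufficiently small, this is at least $(1+c_0\eta)\rho(S)$, with $c_0$ and $\eta_0$ depending only on $X$. ■
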